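# An Elementary Existence Proof for Robust $f$-Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal P$ and $\mathcal Q$ be non-empty convex sets of probability measures dominated by a common reference measure, with $\mathcal P$ closed in variation and $\mathcal Q$ weakly compact. Föllmer and Gundel proved that the $f$-divergence attains its minimum on $\mathcal P\times\mathcal Q$ if $f$ is convex and continuous with $\lim_{x\to\infty}f(x)/x=\infty$. We give a short proof which uses only basic integration theory and the definition of weak compactness. A minimizing sequence of densities is chosen so as to converge almost surely. Fatou's lemma, applied to $f$ minus its affine minorants, then shows at once that the limit is optimal and that no mass is lost. The same argument covers the case $\lim_{x\to\infty}f(x)/x=0$ if $\mathcal P$ is replaced by a convex set of sub-probability densities which is closed under almost sure convergence.

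*Key words:* $f$-divergence, robust projection, Fatou's lemma, martingale measures, model uncertainty.

*Mathematics Subject Classification (2020):* Primary: 94A17, 49J45; Secondary: 28A20, 91G10.

## 1 Introduction

Many problems in statistics and in mathematical finance lead to the minimization of a divergence over a convex set of probability measures. Whether a minimizer exists is usually decided by a compactness theorem. The aim of this note is to show that, for the robust projection problem of Föllmer and Gundel [5], existence can be read off from Fatou's lemma.

For a convex function $f$, write $f(P|Q)$ for the $f$-divergence of $P$ with respect to $Q$. Given two sets $\mathcal P$ and $\mathcal Q$ of probability measures, one asks for $P_0\in\mathcal P$ and $Q_0\in\mathcal Q$ such that

$$f(P_0|Q_0)=f(\mathcal P|\mathcal Q):=\inf_{P\in\mathcal P}\,\inf_{Q\in\mathcal Q}f(P|Q). \tag{1}$$

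The case of a single measure $Q$ is classical; see Csiszár [3] and Liese and Vajda [15]. In finance, $\mathcal P$ consists of martingale measures and $\mathcal Q$ of the models which an investor considers plausible. Problem (1) is then dual to the maximization of a robust expected utility in the sense of Gilboa and Schmeidler [8]; see Gundel [10].

The main result of [5], Theorem 2.6, solves (1) for superlinear $f$ and dominated convex sets, with $\mathcal P$ closed in variation and $\mathcal Q$ weakly compact. Its proof shows that the level sets of the divergence are weakly compact, by means of several auxiliary functions and an estimate in an Orlicz space. Owari [16] obtains compactness of level sets, for random integrands and penalized models, from a robust form of Rockafellar's theorem on integral functionals. The quickest route to compactness that we know adapts a tightness estimate found in Gigli, Mondino, and Savaré [7], Proposition 4.1, and in Liero, Mielke, and Savaré [14], Proposition 2.10. We recall it in Remark 2.7. It still requires the Dunford–Pettis theorem in both directions, Mazur's theorem, and a separate proof of lower semicontinuity.

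In Section 2 we prove the theorem without any of these, and without uniform integrability. We work with almost sure limits, as Kramkov and Schachermayer [13] and Schied and Wu [17] do for utility functions on the half line. The apparent obstacle is that an almost sure limit of probability densities may have mass less than one. Lemma 2.6 shows that the divergence charges any such loss at the rate $\lim_{x\to\infty}f(x)/x$. If this rate is infinite, a minimizing sequence cannot lose mass, and so it converges in $L^1$. The ingredients are familiar, and we indicate their sources as we go. Our contribution is the observation that this one inequality replaces both the semicontinuity argument and the compactness argument.

In Section 3 we turn to martingale measures and to the case where the rate is zero. Here mass may be lost at no cost, and the same proof yields a minimizer in any non-empty convex set of sub-probability densities which is closed under almost sure convergence.

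## 2 Existence of Robust $f$-Projections

Throughout, $(\Omega,\mathcal F,R)$ is a probability space. The symbols $E$ and $L^p$ and the words "almost surely" refer to $R$. We fix a convex and lower semicontinuous function $f:[0,\infty)\to\mathbb R\cup\{\infty\}$; this includes the continuous functions considered in [5]. Put

$$f'_\infty:=\lim_{x\to\infty}\frac{f(x)}{x}\in(-\infty,\infty],$$

and extend $f$ to a function of two variables $x,y\ge0$ by

$$f(x,y):=y\,f(x/y)\ \text{ for } y>0,\qquad f(x,0):=x\,f'_\infty\ \text{ for } x>0,\qquad f(0,0):=0 .$$

Let $L$ be the set of all $(a,b)\in\mathbb R^2$ such that $ax+b\le f(x)$ for every $x\ge0$. We have the standard representation

$$f(x,y)=\sup_{(a,b)\in L}(ax+by)\qquad(x,y\ge0). \tag{2}$$

For $y>0$ this says that $f$ is the supremum of its affine minorants. For $y=0$, note that the slope of a minorant is at most $f'_\infty$, and that every $a<f'_\infty$ occurs as a slope, because $f(x)-ax$ is lower semicontinuous and tends to infinity, hence is bounded from below.

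By (2), the function $f(\cdot,\cdot)$ is convex and lower semicontinuous. Thus

$$F(\phi,\psi):=E[f(\phi,\psi)]\in(-\infty,\infty]$$

is a well defined convex functional on $L^1_+\times L^1_+$. It is bounded from below by $-|a|-|b|$, for any $(a,b)\in L$, on pairs whose expectations are at most one.

**Definition 2.1.** For probability measures $P,Q\ll R$ the *$f$-divergence* is $f(P|Q):=F(dP/dR,dQ/dR)$. Given sets $\mathcal P$ and $\mathcal Q$ of such measures, a minimizer $P_0$ of $f(P|\mathcal Q):=\inf_{Q\in\mathcal Q}f(P|Q)$ over $\mathcal P$ is a *robust $f$-projection* of $\mathcal Q$ on $\mathcal P$. A minimizer $Q_0$ of $f(P_0|\cdot)$ over $\mathcal Q$ is a *reverse $f$-projection* of $P_0$ on $\mathcal Q$.

**Assumption 2.2.** $\mathcal P$ and $\mathcal Q$ are non-empty convex sets of probability measures which are absolutely continuous with respect to $R$. Their sets of densities $\mathcal K_{\mathcal P}$ and $\mathcal K_{\mathcal Q}$ satisfy:

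(i) $\mathcal K_{\mathcal P}$ is closed in $L^1$;

(ii) $\mathcal K_{\mathcal Q}$ is weakly compact in $L^1$.

**Theorem 2.3** (Föllmer and Gundel [5], Theorem 2.6). *Suppose that Assumption 2.2 is satisfied and that $f'_\infty=\infty$. Then there are $P_0\in\mathcal P$ and $Q_0\in\mathcal Q$ with*

$$f(P_0|Q_0)=f(P_0|\mathcal Q)=f(\mathcal P|\mathcal Q).$$

*Thus $P_0$ is a robust $f$-projection of $\mathcal Q$ on $\mathcal P$, and $Q_0$ is a reverse $f$-projection of $P_0$ on $\mathcal Q$.*

We proceed in three steps. We select a minimizing sequence which converges almost surely, we check that the limit of its second component lies in $\mathcal K_{\mathcal Q}$, and we pass to the limit in $F$.

The first step is a form of the well-known variant of Komlós' theorem [12] in Delbaen and Schachermayer [4], Lemma A1.1. We follow their idea of optimizing an exponential functional, and combine it with the usual Hilbert space argument; compare Beiglböck, Schachermayer, and Veliyev [2].

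**Lemma 2.4.** *Let $C_1\supseteq C_2\supseteq\cdots$ be non-empty convex sets of pairs of non-negative random variables with expectations at most one. Then one can choose $(\phi_n,\psi_n)\in C_n$ converging almost surely to a pair $(\phi,\psi)\in L^1_+\times L^1_+$.*

*Proof.* Put $G(\phi,\psi):=E[e^{-2\phi}+e^{-2\psi}]$. The numbers $g_n:=\inf_{C_n}G$ increase to a limit $g\le2$. Choose $(\phi_n,\psi_n)\in C_n$ with $G(\phi_n,\psi_n)\le g_n+1/n$. For $k\ge n$ the midpoint of the $n$-th and the $k$-th pair belongs to $C_n$, and expanding the squares gives

$$
\begin{aligned}
E\big[(e^{-\phi_n}-e^{-\phi_k})^2+(e^{-\psi_n}-e^{-\psi_k})^2\big]
&=G(\phi_n,\psi_n)+G(\phi_k,\psi_k)-2\,G\Big(\frac{\phi_n+\phi_k}{2},\frac{\psi_n+\psi_k}{2}\Big)\\
&\le g-g_n+\frac2n .
\end{aligned}
$$

So $(e^{-\phi_n})$ and $(e^{-\psi_n})$ are Cauchy sequences in $L^2$. Along a subsequence, $\phi_n$ and $\psi_n$ therefore converge almost surely in $[0,\infty]$, and the limits are integrable by Fatou's lemma. Since the sets $C_n$ decrease, the $n$-th term of the subsequence is still in $C_n$. $\square$

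The second step is also known; see, for instance, Backhoff Veraguas and Fontbona [1], Section 2.2. It is the only place where weak compactness enters.

**Lemma 2.5.** *If $\mathcal K_{\mathcal Q}$ is weakly compact and $\psi_n\in\mathcal K_{\mathcal Q}$ converges almost surely to $\psi\in L^1_+$, then $\psi\in\mathcal K_{\mathcal Q}$.*

*Proof.* By compactness, $(\psi_n)$ has a weak cluster point $\tilde\psi\in\mathcal K_{\mathcal Q}$. Let $A$ be a measurable subset of $A_k:=\{\sup_n\psi_n\le k\}$. The numbers $E[\psi_n;A]$ have $E[\tilde\psi;A]$ as a cluster point, and they tend to $E[\psi;A]$ by bounded convergence. Hence $E[\psi;A]=E[\tilde\psi;A]$, and so $\psi=\tilde\psi$ almost surely on $A_k$. The union of the sets $A_k$ has probability one. $\square$

In the third step we keep track of the mass which disappears in the limit. It contributes to the divergence as if it had been moved to an additional point. This is in the spirit of the semicontinuity theorems of Goffman and Serrin [9] for sublinear functions of measures and of Gushchin [11] for divergences of finitely additive measures. For almost surely convergent densities the proof is immediate.

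**Lemma 2.6.** *Suppose that $\phi_n,\psi_n\in L^1_+$ converge almost surely to $\phi,\psi\in L^1_+$, and that $E[\phi_n]\to p<\infty$ and $E[\psi_n]\to q<\infty$. Then*

$$F(\phi,\psi)+f\big(p-E[\phi],\,q-E[\psi]\big)\le\liminf_{n\to\infty}F(\phi_n,\psi_n). \tag{3}$$

*Proof.* Fatou's lemma gives $E[\phi]\le p$ and $E[\psi]\le q$, so the left-hand side is defined. For $(a,b)\in L$ the function $f(x,y)-ax-by$ is non-negative and lower semicontinuous. Again by Fatou's lemma,

$$F(\phi,\psi)-aE[\phi]-bE[\psi]\le\liminf_{n\to\infty}F(\phi_n,\psi_n)-ap-bq .$$

Add $ap+bq$ to both sides, take the supremum over $L$, and use (2). $\square$

*Proof of Theorem 2.3.* Let $m:=f(\mathcal P|\mathcal Q)>-\infty$. If $m=\infty$, then any pair $(P_0,Q_0)$ will do. Otherwise apply Lemma 2.4 to the sets

$$C_n:=\{(\phi,\psi)\in\mathcal K_{\mathcal P}\times\mathcal K_{\mathcal Q}:\ F(\phi,\psi)\le m+1/n\}.$$

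We obtain pairs $(\phi_n,\psi_n)\in C_n$ with an almost sure limit $(\phi,\psi)$. By Lemma 2.5 we have $\psi\in\mathcal K_{\mathcal Q}$, and in particular $E[\psi]=1$. Inequality (3) with $p=q=1$ now yields

$$F(\phi,\psi)+f\big(1-E[\phi],\,0\big)\le m<\infty .$$

But $f(x,0)=xf'_\infty=\infty$ for every $x>0$. Therefore $E[\phi]=1$ and $F(\phi,\psi)\le m$.

Since $\phi_n$ and $\phi$ have the same expectation, dominated convergence gives, as in Scheffé's lemma,

$$E\big[|\phi-\phi_n|\big]=2E\big[(\phi-\phi_n)^+\big]\longrightarrow0 .$$

Hence $\phi$ belongs to the closed set $\mathcal K_{\mathcal P}$. The measures $P_0\in\mathcal P$ and $Q_0\in\mathcal Q$ with densities $\phi$ and $\psi$ satisfy $m\le f(P_0|\mathcal Q)\le f(P_0|Q_0)\le m$. $\square$

**Remark 2.7.** For comparison, here is the compactness argument mentioned in the introduction. Let $f'_\infty=\infty$ and $a>0$, and choose $b,b_0$ such that $(a,b)$ and $(0,b_0)$ belong to $L$. Using the first minorant on a set $A$ and the second on its complement, one finds

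$$a\,P[A]\le f(P|Q)+|b|\,Q[A]+|b_0| .$$

By the Dunford–Pettis theorem, $\mathcal K_{\mathcal Q}$ is uniformly integrable. The estimate transfers this property to the densities of all $P$ with $f(P|\mathcal Q)\le c$, and the converse direction of that theorem makes these densities relatively weakly compact. It then remains to prove by Fatou's lemma that $F$ is lower semicontinuous in norm, and to invoke Mazur's theorem for the weak lower semicontinuity of $F$ and the weak closedness of $\mathcal K_{\mathcal P}$.

That route also shows that the level sets are weakly compact, a fact which Theorem 2.3 does not assert and which our proof does not need. Of the steps just listed we have kept only the application of Fatou's lemma. The Dunford–Pettis and Mazur theorems are replaced by the few lines of Lemmas 2.4 and 2.5.

## 3 Martingale Measures and Loss of Mass

For a locally bounded price process, the measures $P\ll R$ under which it is a local martingale form a convex set which is closed in variation; see Frittelli [6]. If this set is non-empty and $\mathcal Q$ is as in Assumption 2.2, then Theorem 2.3 provides a robust $f$-projection among the martingale measures whenever $f'_\infty=\infty$. This is the case which corresponds to utility functions on the whole real line.

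Utility functions on the positive half line lead to $f'_\infty=0$. Then the second term in (3) no longer prevents a loss of mass in the first component, and one has to admit sub-probability densities.

**Theorem 3.1.** *Suppose that $f'_\infty=0$ and that $\mathcal Q$ is as in Assumption 2.2. Let $\mathcal K\subseteq\{\phi\in L^1_+:E[\phi]\le1\}$ be non-empty, convex, and closed under almost sure convergence. Then $F$ attains its minimum on $\mathcal K\times\mathcal K_{\mathcal Q}$.*

*Proof.* We may assume that the infimum $m$ is finite. Apply Lemma 2.4 to the sets $C_n$ above, with $\mathcal K$ in place of $\mathcal K_{\mathcal P}$. The limit $(\phi,\psi)$ lies in $\mathcal K\times\mathcal K_{\mathcal Q}$ by our hypothesis and Lemma 2.5. Along a subsequence, $E[\phi_n]$ converges to some $p\le1$. Since $E[\psi]=1$ and $f(\cdot,0)=0$, inequality (3) reduces to $F(\phi,\psi)\le m$. $\square$

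**Remark 3.2.** The second existence result of [5], Theorem 4.5, concerns the case where $\mathcal K$ consists of the terminal densities of extended martingale measures. Under a regularity assumption on the filtration, Lemma 4.4 of [5] states that every sequence in this set has forward convex combinations which converge almost surely to an element of the set. This makes $\mathcal K$ closed under almost sure convergence. Granting that lemma, which we do not reprove, Theorem 4.5 of [5] follows from Theorem 3.1. The shift by $\varepsilon$ and the uniform integrability of negative parts, which [5] takes from Schied and Wu [17], are no longer needed.
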